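\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Stability for the variance Brascamp-Lieb inequality]{An elementary proof of stability for the variance Brascamp-Lieb inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the $L^2$-stability theorem of B\"or\"oczky, Qiu, and Roberto, which holds under a super-Brascamp-Lieb inequality. The original proof rests on an $L^1$-estimate of Machado and Ramos, and through it on the sharp stability of the Pr\'ekopa-Leindler inequality. In the setting of the theorem, that of $\cC^2$ potentials on $\R^n$ with positive definite Hessian, we obtain this estimate by integration by parts. Our constant is $33n^2$ and the extremiser is the one given by the barycentre.
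\end{abstract}

\maketitle

\section{Introduction and main results}

Throughout this note, $d\mu_V=e^{-V}dx$ is a probability measure on $\R^n$ with $V\in\cC^2$ and $V''>0$. The variance Brascamp-Lieb inequality \cite{BL76} states that
\begin{equation}\label{eq:bl}
  \Var_{\mu_V}(f)\le \cE(f)\coloneqq\int\inner{(V'')^{-1}f',f'}\,d\mu_V
\end{equation}
for every locally Lipschitz $f\in L^2(\mu_V)$. We write $u'$ for a gradient or Jacobian matrix, $u''$ for a Hessian, $\abs{\cdot}$ for the Euclidean or Hilbert-Schmidt norm, and $\norm{\cdot}_p$ for the norm of $L^p(\mu_V)$.

The extremisers of mean zero are the functions $f_\theta\coloneqq\inner{\theta,V'}$, $\theta\in\R^n$, whenever they are square integrable. The stability problem is to control the distance from a function $f$ of mean zero to this family by the deficit
\[
  \cD(f)\coloneqq\cE(f)-\Var_{\mu_V}(f).
\]
A natural candidate for $\theta$ is the barycentre $\theta^*=\theta^*(f)\coloneqq\int xf\,d\mu_V$.

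We first recall what is known. Remainder terms in \eqref{eq:bl} were found by Harg\'e \cite{Har08} and by Bolley, Gentil, and Guillin \cite{BGG18}. Bounds on the distance to the extremisers, with constants depending on $V$, are due to Cordero-Erausquin \cite{CE17}, who used $\theta^*$, and to Livshyts \cite{Liv24}. Machado and Ramos \cite[Theorem~1.1]{MR25} removed the dependence on $V$. They showed, for a larger class of potentials than ours, that
\begin{equation}\label{eq:mr}
  \norm{f-f_\theta}_1\le C_1\sqrt{\cD(f)}
\end{equation}
for some $\theta=\theta(f)$ and some $C_1=C_1(n)$. Their proof linearises, in the manner of Bobkov and Ledoux \cite{BL00}, the sharp stability theorem for the Pr\'ekopa-Leindler inequality of Figalli, van Hintum, and Tiba \cite{FHT25}. That theorem now has a shorter proof \cite{MR26}, which still relies on the sharp stability of the Brunn-Minkowski inequality.

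B\"or\"oczky, Qiu, and Roberto \cite{BQR26} introduced the \emph{super-Brascamp-Lieb inequality}: for some $\delta\in(0,1)$ and $C_0>0$, and all smooth $g$,
\begin{equation}\label{eq:sbl}
  \Var_{\mu_V}(g)\le\delta\,\cE(g)+C_0\norm{g}_1^2.
\end{equation}
Their main result \cite[Theorem~2.1]{BQR26}, deduced from \eqref{eq:mr}, is that under \eqref{eq:sbl} every smooth $f$ of mean zero and deficit $\eps$ satisfies, for some $\theta$,
\begin{equation}\label{eq:bqr}
  \norm{f-f_\theta}_2^2\le C_2\eps,\qquad
  \norm{f-f_{\theta^*}}_1\le C_3\sqrt\eps,\qquad
  \norm{f-f_{\theta^*}}_2^2\le C_4\eps,
\end{equation}
where
\[
  C_2=\frac{\delta+C_0C_1^2}{1-\delta},\qquad
  C_3=C_1+\sqrt{C_2}\,\norm{x}_2\norm{V'}_1,\qquad
  C_4=\frac{\delta+C_0C_3^2}{1-\delta}.
\]

The deduction is short, and the difficulty of the theorem lies in \eqref{eq:mr}, of which we know no earlier proof avoiding Pr\'ekopa-Leindler stability. Our main result is a direct proof of \eqref{eq:mr} with
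\[
  \theta=\theta^*\qquad\text{and}\qquad C_1=33n^2.
\]
Under \eqref{eq:sbl}, the three estimates \eqref{eq:bqr} then follow together. They even hold with $C_1,C_2$ in place of $C_3,C_4$, so the factor $\norm{x}_2\norm{V'}_1$ disappears. Apart from textbook analysis, we use only \eqref{eq:bl} itself and John's theorem \cite{Joh48}: every convex body in $\R^n$ has an affine image $K$ with $B\subset K\subset nB$, where $B$ is the closed unit ball.

The argument starts from H\"ormander's $L^2$ method \cite{Hor65}. Its remainder term was used for stability by Livshyts \cite[\S4]{Liv24}, whose approach is the closest to ours; see also \cite{LLR26} for monomial weights. What makes our estimate uniform in $V$ is Lemma~\ref{lem:trace}, a functional form of the trace inequality for convex bodies of Figalli, Maggi, and Pratelli \cite{FMP09}; a one-dimensional relative appears in \cite{FR24}. To prove it we integrate by parts against the position vector, as is done for bodies in \cite{KM22} and \cite[\S2.4]{Liv24}, and absorb the tails as in the Lyapunov function method \cite{BBCG08}. The passage from $L^1$ to $L^2$ is the idea of \cite{BQR26}, and we reprove it in a few lines.

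The proof is in \S2. In \S3 we check two technical facts used in it, and observe that $C_1$ must grow with $n$.

\section{$L^1$- and $L^2$-stability with respect to the barycentre}

Here is the precise statement.

\begin{theorem}\label{thm:main}
Let $\mu_V$ be a probability measure on $\R^n$ with $V\in\cC^2$ and $V''>0$. Let $f\in L^2(\mu_V)$ be smooth, with $\int f\,d\mu_V=0$ and $\eps\coloneqq\cD(f)<\infty$. Then
\begin{equation}\label{eq:l1}
  \int\abs{f-f_{\theta^*}}\,d\mu_V\le C_1\sqrt\eps,\qquad C_1=33n^2.
\end{equation}
If moreover \eqref{eq:sbl} holds for some $\delta\in(0,1)$ and $C_0>0$, then
\begin{equation}\label{eq:l2}
  \int\abs{f-f_{\theta^*}}^2\,d\mu_V\le \frac{\delta+C_0C_1^2}{1-\delta}\,\eps.
\end{equation}
\end{theorem}

We begin by choosing coordinates. Under a substitution $x\mapsto Ax+b$, the deficit and the $L^p$-norms are unchanged, $V'$ becomes $A^{T}V'$, and $\theta^*$ becomes $A^{-1}\theta^*$ because $f$ has mean zero. Hence \eqref{eq:l1} is affinely invariant. The sublevel sets of $V$ above its infimum are closed and convex, with interior points and finite volume, so they are convex bodies. Setting $U\coloneqq V-\min V$, we may assume by John's theorem that
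\begin{equation}\label{eq:john}
  B\subset\{U\le n\}\subset nB.
\end{equation}
We also fix cutoffs $\chi_R=\chi(\cdot/R)$, where $\chi\in\cC_c^\infty$ is radially non-increasing and equals $1$ on $B$. Thus $\chi_R\uparrow1$ and $\abs{\chi_R'}=O(1/R)$ as $R\to\infty$.

\begin{lemma}\label{lem:trace}
Assume \eqref{eq:john}. If $h\colon\R^n\to\R^n$ is Lipschitz and $\bar h=\int h\,d\mu_V$, then
\[
  \int\abs{h-\bar h}\,\abs{V'}\,d\mu_V\le32n^2\norm{h'}_2.
\]
\end{lemma}

\begin{proof}
Convexity gives two pointwise bounds,
\begin{equation}\label{eq:pointwise}
  \abs{V'(x)}+U(x)\le\inner{x,V'(x)}+n
  \qquad\text{and}\qquad
  \abs{x}\le n+2U(x).
\end{equation}
For the first, take the supremum over $y\in B$ in $U(x)+\inner{V'(x),y-x}\le U(y)\le n$. The second is clear if $U(x)\le n$. Otherwise, let $m$ be the minimiser of $V$. Both $m$ and $m+\frac{n}{U(x)}(x-m)$ lie in $\{U\le n\}\subset nB$, so $\abs{m}\le n$ and $\abs{x-m}\le2U(x)$.

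By \eqref{eq:pointwise}, the measure $\mu_V$ has finite moments and $2\abs{V'}+\abs{x}\le2\inner{x,V'}+3n$. Multiply this by a compactly supported Lipschitz function $\varphi\ge0$ and integrate. Since $\int\varphi\inner{x,V'}\,d\mu_V=\int(n\varphi+\inner{x,\varphi'})\,d\mu_V$, we get
\begin{equation}\label{eq:key}
  \int(2\abs{V'}+\abs{x})\,\varphi\,d\mu_V\le5n\int\varphi\,d\mu_V+2\int\abs{x}\abs{\varphi'}\,d\mu_V.
\end{equation}
This extends to every Lipschitz $\varphi\ge0$ by considering $\chi_R\varphi$. The choices $\varphi=1$ and $\varphi=\abs{x}$ give $2\norm{V'}_1\le5n$ and $\norm{x}_2^2\le(5n+2)\norm{x}_1$, whence $\norm{x}_2\le7n$.

Now let $w=e^{-\abs{x}^2/(10n)^2}$. Let $a$ be the mean of $h$ under the probability measure proportional to $w^2\mu_V$, and put $\varphi=\abs{h-a}$. The potential of this measure has Hessian at least $(5n)^{-2}\,\mathrm{Id}$. Applying \eqref{eq:bl} for it to each coordinate of $h$, we find
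\[
  \norm{w\varphi}_2\le5n\norm{wh'}_2\le5n\norm{h'}_2.
\]
Note that $\abs{\bar h-a}\le\int\varphi\,d\mu_V$ and $\abs{\varphi'}\le\abs{h'}$, and that $10n-\abs{x}\le10nw$ because $1-t\le e^{-t^2}$ for $t\ge0$. Using \eqref{eq:key} in the second step, we conclude that
\begin{align*}
  2\int\abs{h-\bar h}\,\abs{V'}\,d\mu_V
  &\le\int(2\abs{V'}+5n)\,\varphi\,d\mu_V\\
  &\le\int(10n-\abs{x})\,\varphi\,d\mu_V+2\norm{x}_2\norm{h'}_2\\
  &\le(50n^2+14n)\norm{h'}_2\le 64n^2\norm{h'}_2.\qedhere
\end{align*}
\end{proof}

The same two choices of $\varphi$ in \eqref{eq:key} show that $\abs{x}^2$ and $(1+\abs{x})\abs{V'}$ are $\mu_V$-integrable. This remains true in any affine coordinates.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For \eqref{eq:l1} we assume \eqref{eq:john}. Let $Lu=\Delta u-\inner{V',u'}$. Fix $u\in\cC_c^\infty$ and set $g=-Lu$, so that $\int\psi g\,d\mu_V=\int\inner{\psi',u'}\,d\mu_V$ for all $\psi\in\cC^1$. Take $\psi=x_i$, and then $\psi=g$, noting that $g'=-L(u')+V''u'$. This gives the barycentre of $g$ and Bochner's formula:
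\[
  \theta^*(g)=\int u'\,d\mu_V,\qquad
  \norm{g}_2^2=\norm{u''}_2^2+\int\inner{V''u',u'}\,d\mu_V.
\]
Integrating the inequality $\inner{(V'')^{-1}f',f'}\ge2\inner{f',u'}-\inner{V''u',u'}$, we obtain
\[
  \norm{f}_2^2+\eps\ge2\int fg\,d\mu_V-\norm{g}_2^2+\norm{u''}_2^2,
  \qquad\text{that is,}\qquad
  \norm{u''}_2^2\le\eps+\norm{f-g}_2^2.
\]
On the other hand, $g-f_{\theta^*(g)}=\inner{u'-\theta^*(g),V'}-\Delta u$ and $\abs{\Delta u}\le\sqrt n\,\abs{u''}$. Lemma~\ref{lem:trace} with $h=u'$ therefore yields
\[
  \norm{g-f_{\theta^*(g)}}_1\le(32n^2+\sqrt n)\norm{u''}_2\le33n^2\sqrt{\eps+\norm{f-g}_2^2}.
\]
It is standard that $u$ can be chosen so that $g\to f$ in $L^2(\mu_V)$; see Lemma~\ref{lem:density}. Then $\theta^*(g)\to\theta^*(f)$, and \eqref{eq:l1} follows.

Now assume \eqref{eq:sbl} and let $\theta\in\R^n$. The extremiser $f_\theta$ has mean zero and deficit zero; Lemma~\ref{lem:fisher} checks that it is square integrable. By \eqref{eq:bl} the quadratic form $\cD$ is nonnegative, so $\sqrt{\cD}$ is a seminorm and $\cD(f-f_\theta)=\cD(f)$. In other words, $\cE(f-f_\theta)=\norm{f-f_\theta}_2^2+\eps$. Inserting $f-f_\theta$ in \eqref{eq:sbl}, which extends to $\cC^1$ functions by mollification (see \S\ref{sec:fisher}), gives
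\begin{equation}\label{eq:boot}
  (1-\delta)\norm{f-f_\theta}_2^2\le\delta\eps+C_0\norm{f-f_\theta}_1^2.
\end{equation}
With $\theta=\theta^*$ and \eqref{eq:l1}, this is \eqref{eq:l2}.
\end{proof}

\begin{remark}
Since $C_1\le C_3$ and $C_2\le C_4$, Theorem~\ref{thm:main} contains \eqref{eq:bqr} with $C_1=33n^2$. One also recovers \eqref{eq:bqr} for any other pair $(C_1,\theta)$ satisfying \eqref{eq:mr}, for instance with the optimal constant, by arguing as in \cite{BQR26}. The first estimate follows from \eqref{eq:boot}. Integration by parts gives $\theta^*(f_\theta)=\theta$, so
\[
  \norm{f_{\theta^*}-f_\theta}_1\le\abs{\theta^*(f-f_\theta)}\,\norm{V'}_1\le\sqrt{C_2\eps}\,\norm{x}_2\norm{V'}_1,
\]
which implies the second. The third follows from the second and \eqref{eq:boot} at $\theta^*$.
\end{remark}

\section{Complements: density, integrability, and dimension}

\subsection{The range of $L$}

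The following fact is a standard part of the $L^2$ method, see for instance \cite{CFM04}. We include the usual proof.

\begin{lemma}\label{lem:density}
The functions $Lu$, $u\in\cC_c^\infty$, are dense among the functions of mean zero in $L^2(\mu_V)$.
\end{lemma}

\begin{proof}
Let $\psi\in L^2(\mu_V)$ be orthogonal to all of them. Then $v=\psi e^{-V}$ solves $\Delta v=-\operatorname{div}(vV')\in H^{-1}_{\mathrm{loc}}$, so $v$ and $\psi$ belong to $H^1_{\mathrm{loc}}$. Hence $\int\inner{\psi',u'}\,d\mu_V=0$ for every compactly supported $u\in H^1$. The choice $u=\chi_R^2\psi$ gives $\norm{(\chi_R\psi)'}_2=\norm{\psi\chi_R'}_2\to0$, so $\psi$ is constant.
\end{proof}

\subsection{Square integrability of the extremisers}\label{sec:fisher}

It is implicit in \cite{BQR26} that $f_\theta\in L^2(\mu_V)$. We verify that this follows from \eqref{eq:sbl}, so that it need not be assumed.

First, \eqref{eq:sbl} extends to every locally Lipschitz $g\in L^2(\mu_V)$. Indeed, the weights $e^{-V}$ and $(V'')^{-1}$ are locally bounded, so mollifying $g$ along a partition of unity produces smooth functions $\tilde g$ with $\norm{g-\tilde g}_2^2+\cE(g-\tilde g)$ arbitrarily small.

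\begin{lemma}\label{lem:fisher}
Under \eqref{eq:sbl}, each $f_\theta$ belongs to $L^2(\mu_V)$, has mean zero, and satisfies $\cD(f_\theta)=0$.
\end{lemma}

\begin{proof}
For $\eta\in(0,1]$ set $h=\theta-\eta x$, $F=\inner{h,V'}+\eta U$, and $g=\max(F,0)$. Comparing $U$ with its tangent plane at $x$, at the points $\theta/\eta$ and $0$, gives $F\le\eta U(\theta/\eta)$ and $F\le f_\theta+U(0)$. Thus $g$ is bounded, and $\norm{g}_1\le M\coloneqq\norm{f_\theta}_1+U(0)$. Since $F'=V''h$, we have $\inner{(V'')^{-1}g',g'}=\inner{g',h}$ almost everywhere. Integrating by parts with the cutoff $\chi_R$ and letting $R\to\infty$,
\[
  \cE(g)=\int g\,(\inner{h,V'}+\eta n)\,d\mu_V=\int g\,(F-\eta U+\eta n)\,d\mu_V\le\norm{g}_2^2+nM.
\]
So \eqref{eq:sbl} implies $(1-\delta)\norm{g}_2^2\le nM+(1+C_0)M^2$. Letting $\eta\to0$, Fatou's lemma shows that $\max(f_\theta,0)\in L^2(\mu_V)$, and the same applies to $-\theta$. Two more integrations by parts with $\chi_R$ give $\int f_\theta\,d\mu_V=0$ and $\cE(f_\theta)=\int\inner{f_\theta',\theta}\,d\mu_V=\norm{f_\theta}_2^2$.
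\end{proof}

\subsection{Dependence on the dimension}

We do not claim that the order $n^2$ is optimal, but any constant in \eqref{eq:mr} satisfies $C_1(n)\ge2\sqrt n$. To see this, let $v_k(t)=t^{2k}+t^2/k+c_k$, with $c_k$ chosen so that $\int_\R e^{-v_k}dt=1$. As $k\to\infty$, the density $e^{-v_k}$ converges in $L^1$ to the uniform density on $(-1,1)$, and $m_k\coloneqq\int_\R\abs{v_k'}e^{-v_k}dt=2e^{-c_k}\to1$. Take
\[
  V(x)=\sum_{i=1}^nv_k(x_i),\qquad f(x)=\sum_{i=1}^n\bigl(\abs{v_k'(x_i)}-m_k\bigr).
\]
This locally Lipschitz $f$ is admissible by the approximation of \S\ref{sec:fisher}. From $\int v_k''e^{-v_k}dt=\int(v_k')^2e^{-v_k}dt$ we get $\cD(f)=nm_k^2\to n$. Moreover $f\ge-nm_k$, and $f\to-n$ on $(-1,1)^n$. Since $f$ and $V$ are even while $f_\theta$ is odd,
\[
  \inf_\theta\norm{f-f_\theta}_1=\norm{f}_1=2\int\max(-f,0)\,d\mu_V\longrightarrow2n,
\]
which proves the claim.

\end{document}
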